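# Near-Optimal Gossip Budgets for Decentralized Unlearning under Client Disconnections

Claude

*Autonomous unpublished manuscript*

## Abstract

When a retained client disconnects during decentralized unlearning, the messages it used to carry must take a detour. The existing tracking guarantee pays for this in every round: its ghost-reconstruction term falls to $\varepsilon$ at about $\log(1/\varepsilon)/(1-\rho)$ gossip steps per round, where $1-\rho$ is the spectral gap of the active network. We show that $T$ rounds of counterfactual retraining can be tracked with a total of
$$O\big((T\log T+D\sqrt{\Gamma})\log(1/\varepsilon)\big)$$
steps of the same message size. Here $D$ is the length of the detour, and $\Gamma\le T$ is the discounted number of visits of the mixing walk to the missing client. For $T\ge D^2$, the budget per round is therefore independent of the topology. We also prove that order $D\sqrt\Gamma\log(1/\varepsilon)$ steps are necessary, even with randomization and unlimited messages. The lower bound holds on every network, provided that the weights at the missing client are bounded below and the step size is of order $1/(L-\mu)$.

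## 1 Introduction

Decentralized unlearning aims to recover the models that training would have produced without a given client. Anonymous (2027) considers the case in which a second client $r$, whose contribution must be kept, leaves during this computation. Its former neighbors emulate it with *ghost replicas*, which they synchronize by $K$ gossip steps in each round.

The main theorem of that work bounds the distance to counterfactual retraining by a gradient-reconstruction term and a ghost-reconstruction term. Under additional boundedness assumptions, the latter is $O(\rho^K)$, where $\rho$ is the contraction factor of gossip among the active clients. On a ring of $n$ clients, this calls for $K$ of order $n^2$.

Relaying the ghost's messages along a tree removes the ghost error, at a cost per round proportional to the length $D$ of the detour. That cost may seem unavoidable, since each round needs the result of the previous one and the local objectives are private and nonlinear. We therefore ask: how many times must information traverse the detour?

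The answer is the square root of the number of times the mixing walk visits $r$, multiplied by $\log(1/\varepsilon)$. We reach it by computing the whole trajectory at once. Slowly varying components of the messages are exchanged often, other components rarely, and the ghost is contacted only in a fraction of the exchanges. Our contributions are as follows.

- **A stronger tracking theorem.** The ghost term becomes an explicit $\varepsilon$, and the detour contributes additively to the communication cost. The gradient term is also sharpened. The result covers the original step-size range and needs no bound on the iterates.
- **A lower bound for each network.** No protocol improves the detour cost by more than a factor depending on the normalized step size and on two mixing weights.
- **A characterization of the gossip budget.** For polynomially small $\varepsilon$, the optimal number of steps per round is $1+D\sqrt\Gamma/T$ up to logarithmic factors.

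## 2 Related Work

**Unlearning and Departing Clients.** DeltaGrad (Wu et al., 2020) and FedRecover (Cao et al., 2023) approximate retraining from stored gradients. Anonymous (2027) brings this approach to networks with disconnections, and we adopt its problem and its ghost. Wu et al. (2026) certify decentralized unlearning through a Newton correction. Hendrickx & Rabbat (2020) prove stability of decentralized gradient descent under changing objectives. Kuruzov & Murzina (2026) let one neighbor inherit a quadratic model of a departing client, and bound the resulting bias of the limit. These last three works do not aim to reproduce a trajectory of the intact network.

**Communication Complexity.** Arjevani & Shamir (2015) and Scaman et al. (2017) obtain square-root laws for the communication needed to find a *minimizer*. The latter also use Chebyshev-accelerated gossip. Our lower bound borrows their splitting of a chain quadratic between distant clients, together with the random rotation and flattening of Woodworth & Srebro (2016). The new step is to relate the propagation along the chain to returns of the mixing walk.

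**Waveform Relaxation and Splitting.** Iterating on whole trajectories goes back to Lelarasmee et al. (1982). Gander & Halpern (2007) optimize the transmission conditions for linear parabolic equations, and their fourth-root rates are analogous to our ring example. Our iteration is Douglas–Rachford splitting (Lions & Mercier, 1979), applied to periodic signals as in Chaffey & Sepulchre (2024). It uses random block updates (Iutzeler et al., 2013), importance sampling (Chambolle et al., 2018), and restarts from averages (Applegate et al., 2023). Our contribution is the allocation of updates over edges and temporal frequencies, and the energy inequality that justifies it.

## 3 Decentralized Unlearning Setup

### 3.1 Counterfactual Retraining

Client $N$ is to be forgotten, and $n=N-1$ clients are retained. Their mixing matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, has positive diagonal, and is supported on a connected graph. Each objective $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth. We take $0<\eta\le 2/(L+\mu)$ and write $c=1-\eta\mu$. With one row per client, counterfactual retraining is
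$$\widetilde X_{t+1}=W\big(\widetilde X_t-\eta\nabla\mathbf f(\widetilde X_t)\big).$$

Client $r$ disconnects, and the *active graph* on the other retained clients remains connected. We restart the clock at this moment. Thus $T$ rounds remain, and $\bar X_0$ is the current unlearning state, whose row $r$ is known to the former neighbors of $r$.

Any subsequent outputs $\bar X_t$ and reconstructed gradients $\widehat G_t$ define errors $B_t,C_t$ through
$$\widehat G_t=\nabla\mathbf f(\bar X_t)+B_t,\qquad \bar X_{t+1}=W(\bar X_t-\eta\widehat G_t)+C_t. \tag{1}$$
With this clock, Theorem 1 of Anonymous (2027) reads
$$\|\bar X_t-\widetilde X_t\|_F\le c^t\|\bar X_0-\widetilde X_0\|_F+\eta\sum_{k<t}c^{t-1-k}\|B_k\|_F+\sum_{k<t}c^{t-1-k}\|C_k\|_F. \tag{2}$$

**Local Models.** We use $\widehat G_t=\nabla\hat{\mathbf f}_t(\bar X_t)$, where the models $\hat f_{i,t}$ are $\mu$-strongly convex, $L$-smooth, and fixed at the disconnection. An active client may use $f_i$ itself. One former neighbor, the *host*, holds the models of $r$. It can always use Taylor models built from the stored training gradients, with any symmetric curvature estimate whose spectrum is clipped to $[\mu,L]$. We set $\Phi_{i,t}(x)=x-\eta\nabla\hat f_{i,t}(x)$ and write $\Phi_t$ for the row-wise map.

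### 3.2 Communication under Disconnection

In one *step*, every active client may send one vector in $\mathbb R^d$ to each active neighbor. A gossip budget $K$ thus amounts to $(1+K)T$ steps. The matrix $W$, the scalar parameters, and a random seed are public. The *detour length* $D$ is the largest distance in the active graph between two former neighbors of $r$.

Fix an accuracy $\varepsilon=e^{-\ell}$ with $2\log(20T)\le\ell\le T$, and define
$$\vartheta=e^{-\ell/T},\qquad q=c\vartheta,\qquad \Gamma=\Gamma_q=\sum_{t\ge0}q^t[W^t]_{rr},\qquad \tau=\frac1{1-q}.$$
These satisfy
$$1\le\Gamma\le\tau\le\min\{1/(\eta\mu),\,2T/\ell\}. \tag{3}$$
We also use the problem scale and the step-size margin
$$S=\|\bar X_0\|_F+\eta\max_t\|\nabla\hat{\mathbf f}_t(0)\|_F,\qquad \nu=\min\Big\{1,\frac{2}{\eta L}-1\Big\}>0.$$
In particular, $\nu=1$ whenever $\eta\le1/L$.

## 4 Decentralized Unlearning Method

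### 4.1 Retraining as a Fixed Point

Consider arrays $a=(a_{ij,t})$ of vectors in $\mathbb R^d$. They are indexed by ordered pairs with $w_{ij}>0$, including $i=j$, and by $t\in\{1,\dots,T\}$, read cyclically. The inner product is
$$\langle a,b\rangle=\sum_{i,j,t}w_{ij}\langle a_{ij,t},b_{ij,t}\rangle.$$
We think of $a_{ij}$ as the messages that $i$ receives from $j$, and of $b_{ij}$ as those it sends to $j$. The lifting $(\iota Z)_{ij,t}=Z_{i,t}$ is an isometry, with adjoint $(\iota^*a)_{i,t}=\sum_jw_{ij}a_{ij,t}$.

Define *delivery* $\mathcal U$, an orthogonal map, and *local computation* $\mathcal L$ by
$$(\mathcal Ub)_{ij,t}=b_{ji,t-1},\qquad
\mathcal L(a)_{ij,t}=\begin{cases}\vartheta^{t+1}\,\Phi_{i,t}\big(\vartheta^{-t}(\iota^*a)_{i,t}\big),&t<T,\\ \vartheta\,\Phi_{i,0}(\bar x_{i,0}),&t=T.\end{cases}$$
The last time slot carries the initial condition.

Let $\widehat X_0=\bar X_0$, $\widehat Z_t=\Phi_t(\widehat X_t)$ and $\widehat X_{t+1}=W\widehat Z_t$. This is the trajectory with no ghost error. Its discounted messages $a^\star_{ij,t}=\vartheta^t\hat z_{j,t-1}$ satisfy
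$$a^\star=\mathcal Ub^\star\quad\text{for } b^\star=\mathcal L(a^\star),\qquad (\iota^*a^\star)_t=\vartheta^t\widehat X_t. \tag{4}$$

### 4.2 Allocating Communication across Frequencies

Apply the unitary discrete Fourier transform in $t$, with frequencies $\omega\in\{2\pi k/T:0\le k<T\}$. Put $\delta=\sqrt{1-q}$, and let $\Lambda$ multiply the coefficient of pair $(i,j)$ at frequency $\omega$ by
$$\zeta_{ij}(\omega)=\begin{cases}\max\{\delta,|\sin\omega|\},&r\notin\{i,j\},\\ \max\{\delta,|\sin\omega|,\Gamma^{-1/2}\},&r\in\{i,j\}.\end{cases} \tag{5}$$
The map $\Lambda$ is real and self-adjoint, commutes with $\mathcal U$, and satisfies $\delta I\preceq\Lambda\preceq I$.

For $\xi\in[0,1]$, let $\chi_\xi$ be the orthogonal projection onto the coefficients with $\xi\le\delta/\zeta_{ij}(\omega)$. For uniform $\xi$,
$$\mathbb E[\chi_\xi]=\delta\Lambda^{-1}. \tag{6}$$

The algorithm maintains an array $s$. A *sweep* first solves the local equations
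$$(I+\Lambda)a-(I-\Lambda)b=s,\qquad b=\mathcal L(a). \tag{7}$$
It then updates $s\leftarrow s+2\chi_\xi\Lambda y$, where $y$ is defined by
$$a+(I+\Lambda)y=\mathcal U\big(b+(I-\Lambda)y\big). \tag{8}$$
Equation (7) separates over clients, and (8) separates over edges and frequencies. Only the selected coefficients need to be transmitted.

Let $k(\xi)$ count the frequencies with $\xi\le\delta/\max\{\delta,|\sin\omega|\}$. Appendix A implements a sweep on the active graph within
$$\operatorname{cost}(\xi)=4k(\xi)+2D\,\mathbb I\{\xi\le\delta\sqrt\Gamma\}$$
steps.

### 4.3 Complete Algorithm

> **Algorithm 1** Ghost Reconstruction by Frequency Sampling
>
> Set $s=0$ and $M=\lceil2000/(\nu\delta)\rceil$.
>
> **For** each of $\lceil4\ell\rceil$ epochs:
> 1. Draw independent uniform $\xi_0,\dots,\xi_{M-1}$ from the public seed. Redraw the whole list until its total cost is at most twice the expected total cost.
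> 2. Starting from $s_0=s$, perform the $M$ sweeps to obtain $s_1,\dots,s_M$.
> 3. Set $s=\frac1M\sum_{m<M}s_m$.
>
> Solve (7) once more, and output $\bar X_t=\vartheta^{-t}(\iota^*a)_t$ for $1\le t\le T$.

## 5 Theoretical Analysis

We first state the tracking guarantee and then show that its dependence on the network is necessary. The proofs are in Appendices A–C.

**Counterfactual Tracking.** Let $\boldsymbol\beta_k\in\mathbb R^n$ list the row norms of $B_k$, so that $\|\boldsymbol\beta_k\|_2=\|B_k\|_F$.

**Theorem 1.** *In the setting of Section 3, Algorithm 1 always uses at most*
$$\frac{C\ell}{\nu}\big(T\log T+D\sqrt\Gamma\big) \tag{9}$$
*steps, where $C$ is an absolute constant. Its total ghost error $\Xi=\sum_{k<T}\|C_k\|_F$ satisfies $(\mathbb E\,\Xi^2)^{1/2}\le\varepsilon S$. Simultaneously for all $t\le T$,*
$$\|\bar X_t-\widetilde X_t\|_F\le c^t\|\bar X_0-\widetilde X_0\|_F+\eta\Big\|\sum_{k<t}c^{t-1-k}W^{t-k}\boldsymbol\beta_k\Big\|_2+\Xi. \tag{10}$$

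By (3), the budget per round is $O\big(\nu^{-1}(\ell\log T+D\sqrt{\ell/T})\big)$ on every graph. For $T\ge D^2$ and $\eta\le1/L$, it is $O(\ell\log T)$, whatever the spectral gap and the condition number.

The gradient term in (10) never exceeds that in (2). If only the ghost's gradient is inexact, with error at most $\beta$, this term is at most
$$\frac\beta\mu\sqrt{(1-c)\Gamma_c}. \tag{11}$$
This tends to $\beta/(\mu\sqrt n)$ as $\eta\to0$, whereas the time-uniform bound from (2) is $\beta/\mu$.

**Necessity of the Detour Cost.** A *protocol* may be randomized, may use the entire training history, and may compute arbitrarily. It accesses a private objective $f_i$ through value and gradient queries made at client $i$. We require only that, when $S\le1$, the number and norms of the queries are bounded by some $Q$ independent of $d$. Algorithm 1 has such an implementation (Appendix B.3).

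**Theorem 2.** *Fix any $W$ and $r$ as in Section 3, and let $u,v$ be former neighbors of $r$ at distance $D\ge1$ in the active graph. Suppose that $\min\{w_{ur},w_{vr},\eta(L-\mu)\}\ge w_0>0$. There is $c_0>0$, depending only on $w_0$, with the following property. For every protocol that uses fewer than*
$$D\big(c_0\,\ell\sqrt\Gamma-3\big) \tag{12}$$
*steps, even with unlimited message size, there are an unlearning instance with retained matrix $W$ and a time $t\le T$ such that*
$$\big(\mathbb E\|\bar X_t-\widetilde X_t\|_F^2\big)^{1/2}>\varepsilon S.$$
*In this instance $\bar X_0=\widetilde X_0=0$, $S=1$, the models are exact, and $f_r=\frac\mu2\|\cdot\|^2$ is public.*

On such instances the first two terms of (10) vanish, so the two theorems concern the same error.

**The Optimal Gossip Budget.** Let $K^\star\ge0$ be the smallest budget that guarantees root-mean-square error at most $\varepsilon S$ at every $t\le T$, on all instances with exact models and $\bar X_0=\widetilde X_0$. Dividing (9) and (12) by $T$ gives the following.

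**Corollary 3.** *Under the conditions of Theorem 2,*
$$\max\Big\{1,\frac{D(c_0\ell\sqrt\Gamma-3)}{T}\Big\}\le1+K^\star\le\frac C\nu\Big(\ell\log T+\frac{D\ell\sqrt\Gamma}{T}\Big).$$

For fixed $\nu$ and $w_0$ and large $T$, the two sides differ by a factor $O(\ell\log T)$. They differ by a constant factor when $D\sqrt\Gamma\ge T\log T$.

Table 1 compares the budgets. On the Metropolis ring, the eigenvalues $(1+2\cos(2\pi k/n))/3$ give $\Gamma\asymp\sqrt\tau+\tau/n$. The budget there is $O(\ell\log T)$ as soon as $T\ge n^{4/3}$.

Table 1: Order of the number of steps per round for ghost error $\varepsilon$, with $\nu,w_0$ fixed. The first two rows omit logarithmic factors.

| Method | General network | Ring |
|---|---|---|
| Ratio consensus (Anonymous, 2027) | $\ell/(1-\rho)$ | $n^2\ell$ |
| Chebyshev-accelerated gossip | $\ell/\sqrt{1-\rho}$ | $n\ell$ |
| Exact relay along a tree | $1+D$ | $n$ |
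| **Theorem 1** | $\ell\log T+D\ell\sqrt\Gamma/T$ | $\ell\log T+n\ell\tau^{1/4}/T$ |
| **Lower bound (Theorem 2)** | $D\ell\sqrt\Gamma/T$ | $n\ell\tau^{1/4}/T$ |

## 6 Conclusions

A disconnected client need not be synchronized in every round. Under the stated conditions, order $\sqrt\Gamma\log(1/\varepsilon)$ traversals of the detour are necessary and sufficient to reconstruct the entire counterfactual trajectory. Sampling temporal frequencies attains this with single-vector messages, and with total traffic per edge within logarithmic factors of ordinary retraining.

# Appendix

## A Distributed Implementation of a Sweep

**Lemma 1 (Local computation).** *Let $a$ be the difference of two inputs of $\mathcal L$, and $b$ the difference of the corresponding outputs. Then $b$ lies in the range of $\iota$, $\|b\|\le q\|a\|$, and*
$$\|a\|^2-\|b\|^2\ge\max\{\delta^2\|b\|^2,\ \nu\|a-b\|^2\}. \tag{13}$$
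*Equation (7) has a unique solution, whose component $a$ is $\frac1{2\delta}$-Lipschitz in $s$. Equation (8) has a unique solution $y$.*

*Proof.* The range statement is immediate. Each $\Phi_{i,t}$ is the gradient of a function with curvature in $[1-\eta L,c]\subseteq[-c,c]$. Since $\iota$ is an isometry, $\mathcal L$ is $q$-Lipschitz. This gives $\|a\|^2-\|b\|^2\ge(1-q^2)\|a\|^2\ge\delta^2\|b\|^2$.

Moreover, $\mathcal L$ is the gradient of a function with curvature in $[\min\{0,1-\eta L\},q]$. Hence $I-\mathcal L$ is the gradient of a convex $\max\{1,\eta L\}$-smooth function. Cocoercivity yields
$$\|a\|^2-\|b\|^2=2\langle a,a-b\rangle-\|a-b\|^2\ge\nu\|a-b\|^2.$$

Equation (7) is the fixed-point equation
$$a=(I+\Lambda)^{-1}\big(s+(I-\Lambda)\mathcal L(a)\big). \tag{14}$$
Its right side is $\frac{1-\delta}{1+\delta}$-Lipschitz in $a$ and $\frac1{1+\delta}$-Lipschitz in $s$, which proves the claims about (7). The same contraction argument applies to (8). ∎

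**Lemma 2 (Communication).** *A sweep can be carried out on the active graph in $\operatorname{cost}(\xi)$ steps. An epoch takes $O(\nu^{-1}(T\log T+D\sqrt\Gamma))$ steps.*

*Proof.* Active client $i$ stores $s_{ij}$ for all $j$ and solves its part of (14) without communication. By conjugate symmetry, the selected coefficients of a real signal amount to at most $k=k(\xi)$ real vectors. The endpoints of each active edge exchange the selected coefficients of $a$ and $b$ in $2k$ steps, and then solve their part of (8). Self-pairs need no communication.

For the ghost, former neighbor $j$ also stores $s_{rj}$. The host stores $s_{rr}$ and $\sigma=\sum_jw_{rj}s_{rj}$. All pairs $(r,j)$ have the same multiplier $\Lambda_r$ and the same output $b_{rj}=z$. Summing their equations (7) with weights $w_{rj}$ gives
$$(I+\Lambda_r)(\iota^*a)_r-(I-\Lambda_r)z=\sigma.$$
Since $z$ is a function of $(\iota^*a)_r$, the host can solve this contraction equation alone.

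A pair containing $r$ is selected only if $\xi\le\delta\sqrt\Gamma$, and then at no more than $k$ frequencies. In that case the host broadcasts the selected coefficients of $z$ to the former neighbors, along a shortest-path tree of depth at most $D$. Neighbor $j$ recovers the selected coefficients of $a_{rj}$ from (7), solves (8), and updates both $s_{jr}$ and $s_{rj}$. The weighted increments of $s_{rj}$ are summed on the way back, which updates $\sigma$. With pipelining, the two passes take at most $2(D+k)$ steps. The averaging at the end of an epoch is linear, so every holder performs it locally.

For the total cost, use $|\sin\omega|\ge\frac2\pi\operatorname{dist}(\omega,\pi\mathbb Z)$. These distances are multiples of $\pi/T$, and each occurs at most four times. Therefore
$$\frac{\mathbb E\,k(\xi)}{\delta}\le4\sum_{0\le j\le T/2}\frac1{\max\{\delta,2j/T\}}\le\frac4\delta+2T\Big(1+\log\frac1\delta\Big)=O(T\log T),$$
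because $1/\delta\le\sqrt T$ by (3). Thus $\mathbb E\operatorname{cost}(\xi)=O(\delta(T\log T+D\sqrt\Gamma))$. An accepted list costs at most $2M$ times this expectation, and $\delta M\le2001/\nu$. ∎

## B Supporting Theory for Counterfactual Tracking

### B.1 An Energy Inequality

A larger multiplier in (5) means fewer transmissions. The next lemma shows that the chosen multipliers are still controlled by the energy that the dynamics dissipate.

**Lemma 3 (Energy).** *Every $b$ in the range of $\iota$ satisfies*
$$\|\Lambda b\|^2\le6\big(\delta^2\|b\|^2+\|(I-\mathcal U)b\|^2\big).$$

*Proof.* By Parseval's identity, it suffices to treat one frequency $\omega$, at which $b_{ij}=Z_i\in\mathbb C^d$. The expression in parentheses is
$$\mathcal E=\delta^2\|Z\|^2+\sum_{i,j}w_{ij}\|Z_i-e^{-\mathrm i\omega}Z_j\|^2=(1-q)\|Z\|^2+2\langle Z,(I-\cos\omega\,W)Z\rangle.$$
Since $\|W\|_2\le1$ and $2(1-|\cos\omega|)\ge\sin^2\omega$,
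$$\max\{\delta^2,\sin^2\omega\}\|Z\|^2\le\mathcal E. \tag{15}$$

The matrix $A=I-q\cos\omega\,W=(1-q)I+q(I-\cos\omega\,W)$ is positive definite, and $\langle Z,AZ\rangle\le\mathcal E$. As $W$ has nonnegative entries,
$$[A^{-1}]_{rr}=\sum_{t\ge0}(q\cos\omega)^t[W^t]_{rr}\le\Gamma.$$
Cauchy–Schwarz gives $\|Z_r\|^2\le[A^{-1}]_{rr}\langle Z,AZ\rangle\le\Gamma\mathcal E$. Consequently,
$$\sum_{(i,j):\,r\in\{i,j\}}w_{ij}\|Z_i\|^2\le3\|Z_r\|^2+2\sum_iw_{ir}\|Z_i-e^{-\mathrm i\omega}Z_r\|^2\le5\Gamma\mathcal E. \tag{16}$$
By (5), $\zeta_{ij}^2\le\max\{\delta^2,\sin^2\omega\}+\Gamma^{-1}\mathbb I\{r\in\{i,j\}\}$. Adding (15) to $\Gamma^{-1}$ times (16) proves the claim. ∎

### B.2 Contraction of an Epoch

Let $s^\star=(I+\Lambda)a^\star-(I-\Lambda)b^\star$. By (4), the solution of (7)–(8) at $s^\star$ is $(a^\star,b^\star)$ with $y=0$.

**Lemma 4 (Contraction).** *An epoch started at $s_0$ returns $s$ with $\mathbb E\|s-s^\star\|^2\le e^{-2}\|s_0-s^\star\|^2$.*

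*Proof.* In this proof, $s,a,b$ denote differences from $s^\star,a^\star,b^\star$. These differences satisfy (8), the linear equation in (7), and (13). We first ignore the redrawing, so that the $\xi_m$ are independent.

Since $\mathcal U$ is orthogonal, (8) gives $\|a+(I+\Lambda)y\|=\|b+(I-\Lambda)y\|$. Expanding the squares and using (7),
$$\|a\|^2-\|b\|^2+2\langle s,y\rangle+4\langle y,\Lambda y\rangle=0.$$
Together with (6), this shows that
$$\begin{aligned}\mathbb E\big[\|s_{m+1}\|^2\mid s_m\big]&=\|s_m\|^2+4\delta\langle s_m,y_m\rangle+4\delta\langle y_m,\Lambda y_m\rangle\\&=\|s_m\|^2-2\delta\big(\|a_m\|^2-\|b_m\|^2\big)-4\delta\langle y_m,\Lambda y_m\rangle.\end{aligned}$$
Let $\mathcal D=\frac1M\sum_{m<M}(\|a_m\|^2-\|b_m\|^2)\ge0$. Summing over the epoch,
$$\mathbb E\|s_M\|^2+2\delta M\,\mathbb E\mathcal D+4\delta\sum_{m<M}\mathbb E\langle y_m,\Lambda y_m\rangle=\|s_0\|^2. \tag{17}$$

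Let a bar denote the average over $m<M$. Then
$$s_M-s_0=2\delta M\bar y+\sum_{m<M}2(\chi_{\xi_m}\Lambda-\delta I)y_m.$$
The last sum is a martingale. By (6) and (17), its second moment is at most $4\delta\sum_m\mathbb E\langle y_m,\Lambda y_m\rangle\le\|s_0\|^2$. Hence
$$(\mathbb E\|\bar y\|^2)^{1/2}\le\frac{3\|s_0\|}{2\delta M}. \tag{18}$$

By (13) and convexity of the squared norm, both $\delta\|\bar b\|$ and $\|\bar a-\bar b\|$ are at most $\sqrt{\mathcal D/\nu}$. Averaging (8) gives
$$(I-\mathcal U)\bar b=\bar b-\bar a-\big[(I+\Lambda)-\mathcal U(I-\Lambda)\big]\bar y.$$
On each edge and frequency, the bracket has norm at most $(1+\zeta)+(1-\zeta)=2$. Also, $\bar b$ lies in the range of $\iota$, and $\bar s=(I+\Lambda)(\bar a-\bar b)+2\Lambda\bar b$. Lemma 3 now yields
$$\|\bar s\|\le2\|\bar a-\bar b\|+2\sqrt6\big(\delta\|\bar b\|+\|\bar a-\bar b\|+2\|\bar y\|\big)\le12\sqrt{\mathcal D/\nu}+10\|\bar y\|.$$
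Using (17), (18) and $\nu\delta M\ge2000$,
$$(\mathbb E\|\bar s\|^2)^{1/2}\le\Big(\frac{12}{\sqrt{4000}}+\frac{15}{2000}\Big)\|s_0\|\le\frac{\|s_0\|}5.$$

Finally, the redrawing conditions on an event that has probability at least $1/2$ by Markov's inequality. This at most doubles the second moment, and $2/25<e^{-2}$. ∎

### B.3 Proof of the Tracking Bound

*Proof of Theorem 1.* Lemma 2 gives (9).

*Ghost term.* We have $\|\widehat Z_t\|_F\le\|\widehat X_t\|_F+\eta\|\nabla\hat{\mathbf f}_t(0)\|_F$ and $\|\widehat X_{t+1}\|_F\le\|\widehat Z_t\|_F$. Thus $\|\widehat Z_t\|_F\le TS$ for $t<T$, and
$$\|s^\star\|\le3\|a^\star\|\le3T^{3/2}S.$$
Since $C_t=\bar X_{t+1}-\widehat X_{t+1}-W(\Phi_t(\bar X_t)-\Phi_t(\widehat X_t))$, (4) and Lemma 1 give, for the final $s$ and $a$,
$$\Xi\le2\sum_{t=1}^T\|\bar X_t-\widehat X_t\|_F\le2\sqrt T\,e^{\ell}\|a-a^\star\|\le Te^\ell\|s-s^\star\|.$$
Apply Lemma 4 to each of the $\lceil4\ell\rceil$ epochs. As $T\le e^{\ell/2}/20$,
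$$(\mathbb E\,\Xi^2)^{1/2}\le3T^{5/2}e^{-3\ell}S\le\varepsilon S/2.$$

*Gradient term.* Let $\mathbf d_t$ and $\boldsymbol\gamma_t$ list the row norms of $\bar X_t-\widetilde X_t$ and $C_t$. The map $x\mapsto x-\eta\nabla f_i(x)$ is $c$-Lipschitz and $W$ is nonnegative. Hence (1) implies, entrywise,
$$\mathbf d_{t+1}\le W(c\,\mathbf d_t+\eta\boldsymbol\beta_t)+\boldsymbol\gamma_t.$$
Iterating and taking Euclidean norms proves (10). ∎

To obtain (11), let $\mathbf 1_r$ be the $r$th unit vector. If $\boldsymbol\beta_k\le\beta\mathbf 1_r$ for all $k$, the gradient term is at most
$$\eta\beta\|W(I-cW)^{-1}\mathbf 1_r\|_2\le\eta\beta\sqrt{\Gamma_c/(1-c)},$$
because $(I-cW)^{-2}\preceq(1-c)^{-1}(I-cW)^{-1}$.

**Finite Local Computation.** The algorithm composes a fixed number of maps whose Lipschitz constants do not depend on $d$. Moreover, $\|\mathcal L(0)\|\le\sqrt T\,S$, and iteration (14) contracts at a rate independent of $d$. Stopping each solve of (14) after a sufficiently large, dimension-free number of passes therefore changes $\Xi$ by at most $\varepsilon S/2$. Theorem 1 holds for this truncated algorithm, which is a protocol in the sense of Section 5.

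## C Proof of the Lower Bound

### C.1 Crossing Times of the Mixing Walk

Put $\lambda=\min\{1,\eta(L-\mu)/c\}$. The step-size condition gives $c\ge\eta(L-\mu)/2$, so $q\ge w_0/(2e)$. Also $\lambda\ge w_0$. Run the Markov chain with transition matrix $W$, and *mark* each visit to $u$ or $v$ independently with probability $\lambda$.

**Lemma 5 (Crossings).** *Let $\theta$ be the time of the first marked visit to $v$ starting from $u$, or to $u$ starting from $v$. Then $\mathbb E\,q^\theta\ge1/\cosh\alpha$, where $\alpha=C_0/\sqrt\Gamma$ and $C_0$ depends only on $w_0$.*

*Proof.* Let $h_{ij}$ be the generating function at $q$ of the hitting time of $j$ from $i$, with $h_{jj}=1$. Let $g=(I-qW)^{-1}$, so that $g_{rr}=\Gamma$. Decomposing at the first visit and at the first return gives
$$g_{ij}=h_{ij}g_{jj},\qquad \frac1{g_{jj}}=\sum_iw_{ji}(1-qh_{ij}).$$
For $i\in\{u,v\}$, both $h_{ir}$ and $h_{ri}$ are at least $qw_0$. Since $g$ is symmetric, $g_{ii}\ge g_{ri}=h_{ir}\Gamma\ge qw_0\Gamma$. The second identity then gives
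$$1-h_{ir}\le\frac1{w_0\Gamma},\qquad 1-h_{ri}\le\frac1{qw_0^2\Gamma}.$$

The return time to $v$ has generating function $1-1/g_{vv}$, and $h_{uv}\ge h_{ur}h_{rv}$. Starting from $u$, we therefore have
$$\frac1{\mathbb E\,q^\theta}=\frac1{h_{uv}}\Big(1+\frac{1-\lambda}{\lambda g_{vv}}\Big)\le\Big(1+\frac1{q^2w_0^3\Gamma}\Big)^3\le1+\frac{C_0^2}{2\Gamma}\le\cosh\alpha$$
for a suitable $C_0$, using $\Gamma\ge1$. The other direction is identical. ∎

### C.2 The Hard Instance

Let $J=\lfloor\ell/(4\alpha)\rfloor$ and $c_0=1/(4C_0)$. If $J\le2$, then (12) is negative and there is nothing to prove, so assume $J\ge3$.

Let $e_1,\dots,e_{J+1}$ be a uniformly random orthonormal family in $\mathbb R^d$. For $1\le k\le J$, define *link* $k$ by
$$\psi_k(x)=\frac{c\lambda}{4\eta}\big(|\langle e_k-e_{k+1},x\rangle|-2\varpi\big)_+^2,\qquad\varpi=\frac{\varepsilon}{2TJ}.$$
Client $u$ owns the even links and client $v$ the odd ones:
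$$f_u(x)=\frac\mu2\|x\|^2-\frac{\langle e_1,x\rangle}\eta+\sum_{k\text{ even}}\psi_k(x),\qquad f_v(x)=\frac\mu2\|x\|^2+\sum_{k\text{ odd}}\psi_k(x).$$
All other retained objectives equal $\frac\mu2\|x\|^2$. The links of one client act in orthogonal directions, each with curvature at most $c\lambda/\eta\le L-\mu$. Hence all objectives are admissible. Every model starts at $0$, and $r$ leaves when unlearning begins. Thus $\bar X_0=\widetilde X_0=0$ and $S=1$.

**Training History.** Give the forgotten client $f_N(x)=\frac\mu2\|x\|^2+\langle e_1,x\rangle/\eta$. Join it to $u$ and to the $m_u$ retained neighbors of $u$. In the training matrix, set the entries $uu$, $uN$, $Nu$ and $NN$ to $(1-m_u/N)/2$. Give every other edge weight $1/N$, and complete the remaining rows on the diagonal.

This matrix is symmetric and doubly stochastic, has positive diagonal, and has equal columns $u$ and $N$. The local updates $e_1$ and $-e_1$ of these two clients therefore cancel. Training stays at $0$, and its history depends only on $e_1$.

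**Lemma 6 (Propagation).** *Let $i$ be the owner of link $J$. There is $t\le T$, not depending on the orthonormal family, such that*
$$\big\langle\tilde x_{i,t},(e_J+e_{J+1})/\sqrt2\big\rangle\ge6\varepsilon.$$

*Proof.* First replace $\varpi$ by $0$. The coordinates $x_t(j,k)=\langle\tilde x_{j,t},e_k\rangle$ then obey
$$x_{t+1}=W\big(cPx_t+\mathbf 1_{(u,1)}\big),\qquad x_0=0.$$
Here $W$ acts on the client index, and $P$ is a symmetric stochastic matrix. At the owner of link $k$, with probability $\lambda$, $P$ resamples a coordinate lying in $\{k,k+1\}$ uniformly from that pair. Otherwise it does nothing.

Consider a walker started at $(u,1)$, whose client moves according to $W$ and whose coordinate is resampled in this way at marked visits. All terms in the recursion are nonnegative. Hence $x_t(j,k)$ is at least $c^{t-1}$ times the probability that the walker arrives at $(j,k)$ at time $t$.

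Regard $\{1\}$ as link $0$, owned by $u$. Label the walker by the link used at its latest marked visit, with initial label $0$. The label changes exactly at a marked visit to the other of the two clients. Given the client path and the marks, the successive labels form a simple random walk reflected at $0$, until they reach $J$.

Let $m_J$ be the number of changes needed to reach $J$, and $H$ the corresponding time. The times between changes are independent of each other and of $m_J$. By Lemma 5,
$$\mathbb E\,q^H\ge\mathbb E(\cosh\alpha)^{-m_J}=\frac1{\cosh(J\alpha)}\ge e^{-J\alpha}\ge e^{-\ell/4}.$$
The equality is optional stopping for the bounded martingale $\cosh(\alpha\cdot\text{label})/(\cosh\alpha)^m$, indexed by the number $m$ of changes.

At time $H$ the walker is at client $i$ with coordinate in $\{J,J+1\}$. Since $q\le c$ and $q^T\le e^{-\ell}$,
$$\sum_{t=1}^T\big(x_t(i,J)+x_t(i,J+1)\big)\ge\mathbb E[q^H;H\le T]\ge e^{-\ell/4}-e^{-\ell}\ge\tfrac12e^{-\ell/4}.$$
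As $T\le e^{\ell/2}/20$, some summand is at least $10\varepsilon$.

Restoring $\varpi$ changes the update map by at most $2J\varpi$ in Frobenius norm at every point. That map is nonexpansive, so the trajectory moves by at most $2TJ\varpi=\varepsilon$. Finally, $10/\sqrt2-1>6$. ∎

### C.3 Information Available to a Protocol

*Proof of Theorem 2.* The bound (12) is at most $(J-2)D$, so the protocol uses fewer than $(J-2)D$ steps. Let *stage* $p\ge0$ comprise the local computations performed when the number of completed steps lies in $[pD,(p+1)D)$. Only stages $p\le J-3$ occur. An oracle answer received at $u$ cannot affect $v$ within the same stage, and conversely.

Consider a *simulated run* in which, during stage $p$, the oracles omit all links $k\ge p+2$. In this run, everything computed before stage $p$ is a function of the protocol's randomness and $e_1,\dots,e_{p+1}$. During stage $p$, the following holds.

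- The owner of link $p+1$ makes queries determined by the randomness and $e_1,\dots,e_{p+2}$. Its omitted links involve only vectors $e_k$ with $k\ge p+3$.
- The other client keeps only links $k\le p$. Its queries are determined by the randomness and $e_1,\dots,e_{p+1}$, and its omitted links involve only vectors $e_k$ with $k\ge p+2$.

Given $e_1,\dots,e_j$, every later vector is uniform on the unit sphere of their orthogonal complement. For a query $x$ and a vector $e_k$ in a link omitted from its answer, we thus have
$$\mathbb E\langle e_k,x\rangle^2\le\frac{Q^2}{d-J-1}.$$
There are at most $Q(J+1)$ such inner products. For large $d$, Markov's inequality and a union bound show that all are at most $\varpi$ in absolute value, with probability at least $3/4$. On that event, every omitted link has value and gradient zero at the corresponding query. By induction over the queries, the real and simulated runs then coincide.

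The simulated outputs depend only on the randomness and $e_1,\dots,e_{J-1}$. Conditionally on these, $e_J+e_{J+1}$ has a symmetric distribution. For the $i,t$ of Lemma 6, the simulated output therefore satisfies $\langle\bar x_{i,t},e_J+e_{J+1}\rangle\le0$ with probability at least $1/2$.

With probability at least $1/4$ both events occur, and then $\|\bar X_t-\widetilde X_t\|_F\ge6\varepsilon$ in the real run. The mean squared error, averaged over the orthonormal family, is at least $9\varepsilon^2$. Some fixed family attains this bound. ∎

## D Limitations and Scope

**Remaining Gap.** We do not prove that the additive $\ell\log T$ in Corollary 3 is necessary. The constants are not optimized, and exact relaying is preferable for short detours. The lower bound weakens as $w_0\to0$, which includes very small step sizes, and it requires high dimension. The upper bound weakens through $1/\nu$ as $\eta L\to2$.

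**Local Computation.** The method saves communication at the price of more local work than retraining. It performs $O(\ell\sqrt\tau/\nu)$ sweeps. Within each, iteration (14) gains a constant factor of accuracy every $O(\sqrt\tau)$ passes over the $T$ local models. With Taylor models these passes access no data. The outputs become available at the end of the computation.

**Scope of the Guarantees.** Inequality (10) holds for any outputs satisfying (1), including those of the original ghost-replica algorithm. The bound on $\Xi$ requires smooth, strongly convex models fixed at the disconnection, so it does not cover L-BFGS memories refreshed during the sweeps. The results concern trajectory tracking after one disconnection. They do not provide a statistical unlearning certificate, and no experiments are reported.
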